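\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\stm}[1]{\par\medskip\noindent\textbf{#1: }}
\newcommand{\pf}{\par\smallskip\noindent\textbf{Proof : }}
\newcommand{\epf}{\hfill$\blacksquare$\par\medskip}

\title{Nash equilibria of $n$-player games with random action bonuses:
polynomial time for a fixed number of actions.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an arbitrary normal form game with $n$ players, $m$ actions each and
payoffs in $[0,1]$, and add to every action an independent bonus drawn uniformly
from $[0,\sigma]$, where $\sigma=m^{-h}$ and $2\le h\le n$. We prove that the
expected number of Nash equilibria is $h^{O(nm)}$. We also prove that, with any
fixed probability below one, a simplicial form of the global Newton method gets
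within distance $\delta$ of an exact equilibrium in time $h^{O(nm)}$ times a
polynomial in the input length and $\log(1/\delta)$. For fixed $m$ the factor
$h^{O(nm)}$ is $M^{O(\log\log(1/\sigma))}$, where $M=m^n$ is the number of action
profiles. Thus for fixed $m$ and $\sigma$ the time is polynomial in the size of
the normal form. As a consequence, unperturbed games with a fixed number of
actions have a randomized polynomial-time approximation scheme with exponent
$O(\log\log(1/\varepsilon))$. Finally, for $h$ above an absolute constant, we
show unconditionally that the form $h^{\Theta(nm)}$ is optimal both for the
number of equilibria and for the number of pivots of the method.
\end{abstract}

\section{Introduction}
Every finite game has an equilibrium in mixed strategies \cite{nash}. When the
number of players is fixed and the number of actions grows, computing one is
PPAD-hard \cite{dgp,cdt}. For two players this remains so in the smoothed sense
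of Spielman and Teng \cite{st}, that is, after random noise is added to the
payoffs \cite{cdt,bbhr}. These results do not cover games with many players and
few actions. A game with $n$ players and $m$ actions each has $M=m^n$ action
profiles, and an algorithm that is given the normal form may spend time
polynomial in $M$.

Yaji and Bhatnagar \cite{yb} showed that the Nash equilibria correspond to the
global minima of a biconvex program in $M+nm$ variables. They proved that
projected gradient descent approaches the partial optima of this program, and
left open whether it reaches an equilibrium. Their work prompts the question
studied here: can an iterative method reach an equilibrium in time polynomial
in $M$?

General methods for polynomial systems \cite{lm,bpr} take time $n^{O(nm)}$,
which is $M^{O(\log\log M)}$ for fixed $m$. This is also the order of the number
of solutions, since a two-action game can have about $n!/e$ regular totally
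mixed equilibria \cite{mm}. For $\varepsilon$-equilibria with $m$ and
$\varepsilon$ fixed, Babichenko, Barman and Peretz \cite{bbp} obtained time
$M^{O(\log\log\log M)}$ by sampling. Arieli and Babichenko \cite{ab} obtained
polynomial time when a fixed fraction of the players may have arbitrary regret.
Homotopy methods such as the global Newton method of Govindan and Wilson
\cite{gw} reach an equilibrium in generic games. However, related path following
methods take exponential time on some bimatrix games \cite{svs}, and their output
can be PSPACE-hard to predict \cite{gps}.

In this paper we answer the question, for a fixed number of actions, in the
smoothed sense. Let $2\le h\le n$ and $\sigma=m^{-h}$. Take any game with payoffs
in $[0,1]$ and give each of the $nm$ actions an independent bonus, uniform on
$[0,\sigma]$. The noise is attached to actions, and not to individual entries of
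the payoff table as in \cite{cdt,bbhr}. We prove the following.
\begin{itemize}
\item The expected number of equilibria is at most $(Ch)^{nm}$ for an absolute
constant $C$ (Theorem 4.2).
\item With probability at least $1-\beta$, a simplicial form of the global Newton
method finds a point within $\delta$ of an exact equilibrium in time
$h^{O(nm)}\mathrm{poly}(L,1/\beta,\log(1/\delta))$, where $L$ is the input length
(Theorem 5.1).
\item In every unperturbed game and for $2/M\le\varepsilon\le1$, an
$\varepsilon$-equilibrium can be found in expected time
$(2+\log_m(1/\varepsilon))^{O(nm)}\mathrm{poly}(L)$ (Corollary 5.1). For fixed
$m$ and small $\varepsilon$ this is
$M^{O(\log\log(1/\varepsilon))}\mathrm{poly}(L)$.
\item If $h$ exceeds an absolute constant, there is a game that has
$h^{\Omega(nm)}$ equilibria for every choice of the bonuses, and a game on which
the method needs $h^{\Omega(nm)}$ pivots (Theorem 6.1).
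\end{itemize}
In short, the degree $n$ in the classical bound $n^{O(nm)}$ is replaced by the
number $h$ of base-$m$ digits of the payoffs that survive the noise. The lower
bounds concern the number of equilibria and this particular method, not all
algorithms.

The upper bounds all come from one estimate (Theorem 4.1) on the volume of the
equilibrium manifold of Kohlberg and Mertens \cite{km}. Several of the ideas used
have earlier sources. Expected numbers of roots and of homotopy steps are written
as integrals in \cite{ss}, and the equilibria of fully random games are counted
in this way in \cite{mcl}. Yomdin \cite{yom} bounds volumes by combining Taylor
approximation with B\'ezout's theorem. Our centres of expansion are sampled
profiles, as in \cite{bbp}. The point of our argument is that a volume bound needs
the approximation to hold only in mean square over the players. No union bound is
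taken, and the degree of the approximation is therefore independent of $n$.

The paper is arranged as follows. Section 2 fixes notation. Section 3 introduces
the map whose fibres are the equilibria, and section 4 proves the volume
estimate. Section 5 presents and analyses the algorithm. Section 6 constructs the
games for the lower bounds, and section 7 lists open questions.

\section{Definitions and notations.}
A game $\Gamma$ has players $I=\{1,\dots,n\}$, actions $\{1,\dots,m\}$ for each
player, and utilities $u^i$ with values in $[0,1]$, where $n,m\ge2$. Put $k=nm$,
so that $k\ge4$ and $M\le2^k$. Let $\Sigma\subseteq\R^k$ be the set of mixed
profiles $\pi=(\pi^1,\dots,\pi^n)$, and let $e_a$ be the point mass on action
$a$. Define $U:\Sigma\to[0,1]^k$ by $U_{ia}(\pi)=u^i(a,\pi^{-i})$. Each $U_{ia}$
is a multilinear form in the vectors $\pi^j$, $j\ne i$.

A profile is an \textbf{$\varepsilon$-equilibrium} if no player can gain more
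than $\varepsilon$ by deviating. It is \textbf{$\varepsilon$-well-supported} if
every action in use is within $\varepsilon$ of a best reply, and it is then also
an $\varepsilon$-equilibrium. For $v\in\R^k$, the game $\Gamma_v$ pays player $i$
an additional \textbf{bonus} $v_{ia}$ for playing $a$.

Throughout, $h$ is an integer and
\[
2\le h\le n,\qquad m^{-h}\le\sigma\le1,\qquad Q=[0,\sigma]^k .
\]
In particular $1/\sigma\le2^k$. A random $v$ is uniform on $Q$. An algorithm
receives rational utilities of total bit length $L$, and may ask for $v$ to
within $2^{-b}$ in each coordinate at cost polynomial in $k$ and $b$. Time is
counted in bit operations. All constants hidden in $O(\cdot)$ are absolute,
unless $m$ is said to be fixed.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for
the Frobenius norm. The \textbf{chambers} of a finite family of hyperplanes are
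the components of the complement of their union. For a map $F$ from an open
subset of $\R^k$ to $\R^p$, let $J(F)=\det(DF^{T}DF)^{1/2}$. The next lemma
collects standard facts.

\stm{Lemma 2.1}
\begin{itemize}
\item[(1)] $J(F)^2$ is the sum of the squares of the $k\times k$ minors of $DF$.
\item[(2)] If $DF=B\,DF'$ at a point and $\|B\|_F^2\le bk$, then
$J(F)\le b^{k/2}J(F')$ at that point.
\item[(3)] If $\Psi$ is locally Lipschitz from an open subset of $\R^p$ to $\R^p$
and $Y$ is a measurable subset of its domain, then
$\int_Y|\det D\Psi|=\int_{\R^p}\#(Y\cap\Psi^{-1}(w))\,dw$.
\item[(4)] For $p$ polynomial equations in $p$ unknowns, the number of solutions
with nonsingular Jacobian is at most the product of the degrees.
\item[(5)] A ball of radius $4\sqrt k$ in $\R^k$ has volume $2^{O(k)}$.
\end{itemize}
Parts (1), (3) and (4) are the Cauchy--Binet formula, the area formula \cite{eg}
and B\'ezout's inequality \cite{bpr}. Part (5) follows from Stirling's formula.
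For (2), $B$ expands $k$-dimensional volume by at most the product of its $k$
largest singular values, and this product is at most $(\|B\|_F^2/k)^{k/2}$.

\section{The bonus map.}
In this section we recall the parametrization of equilibria used in
\cite{km,gw}, and define a piecewise affine version of it.

Use on $\Sigma$ the coordinates $s_{ia}=\pi^i(1)+\dots+\pi^i(a)$, $a<m$. Call
$\tau>0$ \textbf{admissible} if $1/\tau$ is an integer and $k^3\tau\le\sigma$.
Consider the hyperplanes on which a coordinate $s_{ia}$, or a difference of two
coordinates, equals $j\tau$ for an integer $j$ with $|j|\le1/\tau$. They cut
$\Sigma$ into the simplices of the Freudenthal triangulation \cite{todd}. Each
full-dimensional simplex lies in a cube of side $\tau$ and has an edge parallel
to each coordinate axis. Let $U_\tau:\Sigma\to[0,1]^k$ be affine on each simplex
and equal to $U$ at the vertices, and let $U_0=U$.

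Let $H$ be the Euclidean projection of $\R^k$ onto $\Sigma$. For $\tau$ zero or
admissible, define the \textbf{bonus map}
\[
G_\tau(y)=y-H(y)-U_\tau(H(y)),\qquad G=G_0 .
\]
It is a Lipschitz map of $\R^k$ to itself, and its fibres describe the
equilibria.

\stm{Lemma 3.1} For $w\in\R^k$, $H$ is a bijection from $G_\tau^{-1}(w)$ onto the
set of profiles $\pi$ in which each player uses only actions that maximize his
entries of $U_\tau(\pi)+w$. In particular, $H$ is a bijection from $G^{-1}(v)$
onto the set of Nash equilibria of $\Gamma_v$.
\pf Let $x=U_\tau(\pi)+w$. The condition on $\pi$ says that
$\langle x,\pi'-\pi\rangle\le0$ for all $\pi'\in\Sigma$, which is equivalent to
$H(\pi+x)=\pi$. Hence $\pi\mapsto\pi+U_\tau(\pi)+w$ is the inverse map.\epf

We shall need the following elementary estimates.

\stm{Lemma 3.2} There is a family $\mathcal H_0$ of at most $k2^m$ hyperplanes,
and for admissible $\tau$ a family $\mathcal H_\tau\supseteq\mathcal H_0$ of at
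most $2^{O(k)}/\tau$ hyperplanes, such that the following hold.
\begin{itemize}
\item[(1)] On each chamber of $\mathcal H_0$, the support of $H(y)$ is constant
and $H$ is an affine map determined by this support. On the chamber,
$\|DG\|\le k+1$ and $DG$ is $k^2$-Lipschitz.
\item[(2)] On each chamber of $\mathcal H_\tau$, $G_\tau$ is affine and
$\|DG_\tau-DG\|\le k^3\tau$.
\item[(3)] $\|U_\tau-U\|\le k^3\tau$ and $\|G_\tau-G\|\le k^3\tau$ everywhere.
\end{itemize}
\pf For a nonempty set $S$ of actions of player $i$, let
$\theta_{i,S}(y)=(\sum_{a\in S}y_{ia}-1)/|S|$. The strategy $H(y)^i$ has support
$S$ exactly when $S=\{a:y_{ia}>\theta_{i,S}(y)\}$, and its positive entries are
then $y_{ia}-\theta_{i,S}(y)$. Let $\mathcal H_0$ consist of the zero sets of the
nonconstant functions $y_{ia}-\theta_{i,S}(y)$. On a chamber, $DH$ is an
orthogonal projection. The first and second partial derivatives of the forms
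$U_{ia}$ lie in $[0,1]$ on $\Sigma$. This gives (1).

To form $\mathcal H_\tau$, pull back the $O(k^2/\tau)$ affine functions defining
the triangulation by each of the at most $2^k$ affine pieces of $H$, and add the
zero sets of those that are nonconstant. Then $H$ maps each chamber affinely into
one closed simplex, so $G_\tau$ is affine on it.

In the coordinates $s$, the first and second partial derivatives of $U_{ia}$ are
bounded in absolute value by $1$ and $2$. Hence each component of $U_\tau-U$ is
at most $k\tau$ in absolute value, which gives (3). On a full-dimensional
simplex, a partial derivative of $U_\tau$ is a difference quotient of $U$ along
an edge. In each component it therefore differs from the corresponding derivative
of $U$ by at most $2k\tau$, throughout the closed simplex. A unit vector tangent
to $\Sigma$ has $\ell_1$ norm at most $m\sqrt k$ in the coordinates $s$. So the
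derivatives differ in operator norm by at most
$\sqrt k\cdot2k\tau\cdot m\sqrt k\le k^3\tau$. This gives (2).\epf

\section{Properties of the bonus map.}
We first approximate $U$ by polynomials whose degree does not depend on $n$. Let
$\mathcal C$ be the set of profiles in which all probabilities are multiples of
$1/(16m)$. Then
\[
|\mathcal C|=\binom{17m-1}{m-1}^n\le2^{17k}.
\]
For $c\in\mathcal C$, let $T_c$ be the Taylor polynomial of $U$ at $c$ of degree
$d=2h$, and let $R_c=U-T_c$.

\stm{Lemma 4.1} Fix $\pi\in\Sigma$, and let $\partial_{jb}$ denote
differentiation in the strategy of player $j$ along the fixed vector
$e_b-\pi^j$. There is $c\in\mathcal C$ such that
\begin{equation}\label{good}
\|R_c(\pi)\|^2+\sum_{j\in I}\sum_{b=1}^m\pi^j(b)\,\|\partial_{jb}R_c(\pi)\|^2
\le k\sigma^2 .
\end{equation}
\pf Let $c^j$ be the empirical distribution of $16m$ independent samples from
$\pi^j$, independently for each player, and put $\eta=c-\pi$. We show that each
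of the $k$ components of $U$ contributes at most $\sigma^2$ to the expectation of
the left side of \eqref{good}.

Let $f$ be one such component and $R$ its Taylor remainder. Since $f$ is affine
in each player's strategy,
\[
f(\pi+\xi)=\sum_{S\subseteq I}f_S(\xi),
\]
where $f_S$ is a multilinear form in $(\xi^j)_{j\in S}$. If the $\xi^j$ are
independent and have mean zero, the variables $f_S(\xi)$ are orthogonal. Draw a
pure profile $a$ from $\pi$, take $\xi^j=e_{a^j}-\pi^j$, and put
$w_S=\E f_S(\xi)^2$. This is the Hoeffding decomposition of $f(a)$, and
$\sum_Sw_S=\E f(a)^2\le1$. The covariance of $\eta^j$ is that of $\xi^j$ divided
by $16m$. Therefore $\E f_S(\eta)^2=(16m)^{-|S|}w_S$.

The value at $\pi$ of the Taylor polynomial is obtained from
\[
f(c+t(\pi-c))=\sum_S(1-t)^{|S|}f_S(\eta)
\]
by discarding the powers of $t$ above $d$ and setting $t=1$. For $p\ge1$ we have
$\sum_{l\le d}(-1)^l\binom pl=(-1)^d\binom{p-1}d$. Hence
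\begin{equation}\label{rem}
R(\pi)=(-1)^{d+1}\sum_{|S|>d}\binom{|S|-1}{d}f_S(\eta).
\end{equation}
The binomial coefficient is at most $2^{|S|}$, so
$\E R(\pi)^2\le\sum_{|S|>d}(4m)^{-|S|}w_S$.

Next, $\partial_{jb}R$ is the remainder of the Taylor polynomial of degree $d-1$
of $\partial_{jb}f$. Applying \eqref{rem} to that function gives
\[
\partial_{jb}R(\pi)=(-1)^d\sum_{S\ni j,\ |S|>d}\binom{|S|-2}{d-1}
f_S\big(e_b-\pi^j,(\eta^l)_{l\in S\setminus\{j\}}\big).
\]
If $b$ is drawn from $\pi^j$, then $e_b-\pi^j$ has the law of $\xi^j$. Thus
\[
\E\sum_b\pi^j(b)(\partial_{jb}R(\pi))^2\le\sum_{S\ni j,\ |S|>d}(4m)^{1-|S|}w_S .
\]
Summing over $j$, the total contribution of $f$ is at most
\[
\sum_{|S|>d}(|S|+1)(4m)^{1-|S|}w_S\le(d+2)(4m)^{-d}\le m^{-2h}\le\sigma^2 .
\]
\epf

The next theorem is the volume estimate on which the upper bounds rest. The bound
does not depend on the slope of the function $\ell$, and this will be used twice
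in section 5.

\stm{Theorem 4.1} There is an absolute constant $C$ with the following property.
Let $\tau$ be zero or admissible, let $Q'$ be a translate of $Q$, and let
$\ell:\R^k\to\R$ be affine. Then
\[
\int_{\{y\,:\,G_\tau(y)\in Q',\ |\ell(y)|\le1\}}J(y,\ell,G_\tau/\sigma)\,dy
\le V,\qquad\text{where } V=(Ch)^k .
\]
Here $(y,\ell,G_\tau/\sigma)$ stands for the map
$y\mapsto(y,\ell(y),G_\tau(y)/\sigma)$.
\pf We ignore the hyperplanes of Lemma 3.2, which form a null set. Let $v_0$ be
the centre of $Q'$. By Lemma 3.2(3) and $k\ge4$, the domain of integration is
contained in
\[
Y=\{y:\|G(y)-v_0\|\le\sigma\sqrt k,\ |\ell(y)|\le1\}.
\]
Since $\|D(G_\tau/\sigma)-D(G/\sigma)\|\le1$, we have
$D(y,\ell,G_\tau/\sigma)=B\,D(y,\ell,G/\sigma)$, where $B$ is the identity plus
one off-diagonal block of operator norm at most $1$. Then $\|B\|_F^2\le4k$. By
Lemma 2.1(2), at the cost of a factor $2^k$ it suffices to bound
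$\int_YJ(y,\ell,G/\sigma)$.

Write $\pi=H(y)$ and $z_{jb}=2\sqrt{\pi^j(b)}$. On a chamber of $\mathcal H_0$,
each $z_{jb}$ is either zero or positive throughout, so $z$ is smooth there.
Define
\[
F=\Big(y-v_0,\ \ell,\ z,\ \frac{G-v_0}\sigma\Big),\qquad
F_c=\Big(y-v_0,\ \ell,\ z,\ \frac{y-\pi-T_c(\pi)-v_0}\sigma\Big).
\]
By Lemma 2.1(1), $J(y,\ell,G/\sigma)\le J(F)$. Let $Y_c$ be the set of $y\in Y$
for which \eqref{good} holds. By Lemma 4.1 these sets cover $Y$.

The maps $F_c$ and $F$ differ by $R_c(\pi)/\sigma$ in the last block. We have
$d\pi^j(b)=\sqrt{\pi^j(b)}\,dz_{jb}$. Since $\sum_bd\pi^j(b)=0$, we also have
$d\pi^j=\sum_b(e_b-\pi^j)\,d\pi^j(b)$. Hence
\[
dR_c=\sum_{j,b}\sqrt{\pi^j(b)}\;\partial_{jb}R_c(\pi)\;dz_{jb}.
\]
By \eqref{good}, at each point of $Y_c$ we get $DF=B'\,DF_c$, where $B'$ is the
identity of order $3k+1$ plus an off-diagonal block of squared Frobenius norm at
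most $k$. Consequently
\begin{equation}\label{comp}
J(F)\le5^{k/2}J(F_c)\le5^{k/2}\sum_\Psi|\det D\Psi|\qquad\text{on }Y_c ,
\end{equation}
where $\Psi$ ranges over the at most $2^{3k+1}$ maps formed by $k$ of the
components of $F_c$.

Note that $y-v_0=(G-v_0)+\pi+U(\pi)$. On $Y_c$ the four blocks of $F_c$ therefore
have norms at most $3\sqrt k$, $1$, $2\sqrt n$ and $2\sqrt k$. So $\Psi(Y_c)$
lies in the ball of radius $4\sqrt k$ about the origin.

Now fix one of the at most $2^k$ supports, and let $O$ be the union of the
chambers with this support. Consider a solution in $O$ of $\Psi(y)=w$ at which
$D\Psi$ is nonsingular. Treat the positive $z_{jb}$ as additional unknowns,
subject to $z_{jb}^2=4H(y)_{jb}$. We obtain a solution of a square polynomial
system with $k$ equations of degree at most $2h$ and at most $k$ quadratic
equations. Its Jacobian is nonsingular because these $z_{jb}$ are nonzero. So for
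every $w$ there are at most $(4h)^k$ such solutions. Parts (3) and (5) of Lemma
2.1, applied to the set where $\det D\Psi\ne0$, give
\[
\int_{Y_c\cap O}|\det D\Psi|\le2^{O(k)}(4h)^k .
\]
There are $2^{O(k)}$ choices of $c$, $\Psi$ and $O$, so the theorem follows from
\eqref{comp}.\epf

The bound on the number of equilibria is now immediate.

\stm{Theorem 4.2} For every game $\Gamma$ and for $v$ uniform on $[0,\sigma]^k$
with $m^{-h}\le\sigma\le1$, the expected number of Nash equilibria of $\Gamma_v$
is at most $(Ch)^{nm}$.
\pf By Lemma 3.1 and the area formula, the expectation equals
$\int_{G^{-1}(Q)}|\det D(G/\sigma)|$. Apply Lemma 2.1(1) and Theorem 4.1 with
$\tau=0$ and $\ell=0$.\epf

\section{The algorithm and its convergence analysis.}
Let $g\in\{0,1\}^k$ be the pure profile in which everybody plays the first
action. As in \cite{gw}, we give these actions a large extra bonus $t$ and follow
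the equilibria until $t=0$. Put
\[
\mathcal P_\tau(v)=\{(y,t)\in\R^k\times[0,3]:G_\tau(y)=v+tg\}.
\]
The entries of $U_\tau+v$ lie in $[0,2]$. So by Lemma 3.1, the only point of
$\mathcal P_\tau(v)$ with $t=3$ has $H(y)=g$ and $y=4g+U(g)+v$. A \textbf{cell}
is the product of a closed chamber of $\mathcal H_\tau$ with $[0,3]$, and a
\textbf{pivot} is the passage of the path through one cell. Pivoting of this kind
goes back to \cite{es}; see \cite{he} for its use in $n$-player games.

\medskip\noindent\textbf{Input:} the game $\Gamma$, the bonuses $v$, the integer
$h$, and $\beta,\delta\in(0,1/2]$.

\smallskip\noindent\textbf{Output:} a rational profile in $\Sigma$.

\smallskip\noindent\textbf{The Algorithm:}
\begin{enumerate}
\item Set $\rho=1/\lceil h^{C_1k}/\beta\rceil$ and $\tau=\rho^2/(4k^5)$, where
$C_1$ is a sufficiently large absolute integer constant.
\item Follow $\mathcal P_\tau(v)$ from its point with $t=3$, one pivot at a time,
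until a point $(y_0,0)$ is reached. Let $A=DG_\tau(y_0)$.
\item Starting at $y_0$, repeat $y\leftarrow y-A^{-1}(G(y)-v)$ a total of
$\lceil\log_2(2/\delta)\rceil$ times. Return $H(y)$.
\end{enumerate}
Since $\rho\le2^{-k}\le\sigma$, the mesh $\tau$ is admissible. The first lemma
shows that step 2 is well defined and bounds its length.

\stm{Lemma 5.1} Let $\tau$ be admissible. For almost every $v\in Q$, the
component of $\mathcal P_\tau(v)$ that starts at $t=3$ is a polygonal path ending
at $t=0$. Its expected number of pivots is at most $h^{O(k)}/\tau$.
\pf The map $\Theta(y,t)=G_\tau(y)-tg$ is affine on each cell. Consider all faces
of cells, including the cells themselves, whose image under $\Theta$ has
dimension less than $k$. Exclude the null set of $v$ that lie in such an image.
The set $\mathcal P_\tau(v)$ is bounded, because $G_\tau(y)-y$ is bounded. So its
intersection with a cell is empty or is a segment that joins relative interior
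points of two facets and is transversal to both. Hence $\mathcal P_\tau(v)$ is a
compact one-dimensional manifold whose boundary consists of its points with
$t\in\{0,3\}$. Exactly one of these has $t=3$, and the first claim follows.

Let $\{\ell=0\}$ be a hyperplane of $\mathcal H_\tau$ and let $r>0$. Put
$\Xi(y,t)=(\Theta(y,t)/\sigma,\ \ell(y)/r)$. The column of $D\Xi$ belonging to
$t$ has $n$ nonzero entries, each equal to $-1/\sigma$. Expanding along it gives
\[
|\det D\Xi|\le\frac n\sigma\,J(y,\ell/r,G_\tau/\sigma).
\]
Apply the area formula on $\Xi^{-1}([0,1]^k\times[-1,1])$, and use Theorem 4.1
with $Q'=Q+tg$ for each $t$. We get
\[
\E\int_{-1}^1\#\{(y,t)\in\mathcal P_\tau(v):\ell(y)=r\theta\}\,d\theta
\le\frac{3nV}\sigma .
\]
For fixed $v$ outside the null set and all small $r$, each crossing of
$\{\ell=0\}$ contributes $2$ to the integral. By Fatou's lemma, the expected
number of crossings is at most $3nV/(2\sigma)$. Sum over the $2^{O(k)}/\tau$
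hyperplanes and use $1/\sigma\le2^k$.\epf

Call a point $y$ \textbf{regular} if it lies in a chamber of $\mathcal H_\tau$,
its distance from every hyperplane of $\mathcal H_0$ exceeds $\rho$, and the
least singular value of $DG_\tau(y)$ exceeds $2\rho$. The second lemma shows that
the path is likely to end at a regular point.

\stm{Lemma 5.2} The probability that $G_\tau^{-1}(v)$ contains a point that is
not regular is at most $h^{O(k)}\rho$, where the constant in the exponent does
not depend on $C_1$.
\pf By the area formula, the probability is at most the integral of
$|\det D(G_\tau/\sigma)|$ over the nonregular points of $G_\tau^{-1}(Q)$.

Let $\lambda_1,\dots,\lambda_k$ be the singular values of $DG_\tau$. Then
$J(y,G_\tau/\sigma)=\prod_l(1+\lambda_l^2/\sigma^2)^{1/2}$. Where some
$\lambda_l\le2\rho$, the integrand is therefore at most
$(2\rho/\sigma)J(y,G_\tau/\sigma)$. By Theorem 4.1 these points contribute at
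most $2\rho V/\sigma$.

Next let $\ell$ be the signed distance to a hyperplane of $\mathcal H_0$. Take
orthonormal coordinates for $y$ whose first axis is normal to the hyperplane, and
expand the determinant along the first column. This column has norm at most
$(k+2)/\sigma$ by Lemma 3.2. Up to sign, its cofactors are $\rho$ times distinct
$k\times k$ minors of $D(\ell/\rho,G_\tau/\sigma)$. By the Cauchy--Schwarz
inequality,
\[
|\det D(G_\tau/\sigma)|\le\frac{(k+2)\rho}\sigma\,J(y,\ell/\rho,G_\tau/\sigma).
\]
By Theorem 4.1 the points with $|\ell|\le\rho$ contribute at most
$(k+2)\rho V/\sigma$. Summing over $\mathcal H_0$ completes the proof.\epf

We can now prove the main result.

\stm{Theorem 5.1} Let $\Gamma$ be any game with $n$ players, $m$ actions each and
rational utilities in $[0,1]$. Let $2\le h\le n$ and $m^{-h}\le\sigma\le1$, and
let $v$ be uniform on $[0,\sigma]^{nm}$. With probability at least $1-\beta$, the
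algorithm stops within time
\[
h^{O(nm)}\,\mathrm{poly}\big(L,\,1/\beta,\,\log(1/\delta)\big)
\]
and returns a profile within Euclidean distance $\delta$ of an exact Nash
equilibrium of $\Gamma_v$.
\pf By Lemma 5.1 and Markov's inequality, step 2 takes at most
$h^{O(k)}/\beta^3$ pivots, except with probability $\beta/3$. By Lemma 5.2 and
the choice of $C_1$, the point $y_0$ is regular, except with probability
$\beta/3$.

Suppose that $y_0$ is regular, and put $r_0=\rho/(2k^2)$. The closed ball of
radius $r_0$ about $y_0$ lies in one chamber of $\mathcal H_0$. On this ball,
Lemma 3.2 gives $\|DG-A\|\le k^3\tau+k^2r_0\le\rho$. Since
$\|A^{-1}\|\le1/(2\rho)$, the map iterated in step 3 is $\frac12$-Lipschitz on
the ball. It moves $y_0$ by at most $k^3\tau/(2\rho)=r_0/4$. So it maps the ball
into the concentric ball of radius $3r_0/4$ and has a fixed point $y^*$, which
satisfies $G(y^*)=v$.

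Compute $y_0$ and each iterate with error at most $\min(r_0,\delta)/4$. The
iterates then stay in the ball, and the last one is within $\delta$ of $y^*$. The
map $H$ is $1$-Lipschitz, and $H(y^*)$ is an equilibrium by Lemma 3.1. This
proves the claim about the output.

It remains to bound the bit complexity. On each cell, $\Theta$ has rational
coefficients of length $\mathrm{poly}(L,k,\log(1/\tau))$, which can be computed
from the support and a simplex belonging to the cell. The direction of the path
in the cell does not depend on $v$. The point where its line meets a given
hyperplane is an affine function of $v$, again with coefficients of polynomial
length. A pivot can be made by scanning the hyperplanes of $\mathcal H_\tau$,
together with $t=0$ and $t=3$, and selecting the first one that is met.

Thus every decision in step 2, including the location of the first cell, is a
sign test on an affine function of $v$. These functions belong to a family of
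size $(2^k/\tau)^{O(k)}$ that does not depend on $v$. An error of $2^{-b}$ in
each coordinate of $v$ can change the sign of a given nonconstant affine function
with probability at most $2k2^{-b}/\sigma$. So for some
$b=\mathrm{poly}(k,\log(1/\beta))$, all the decisions are correct, except with
probability $\beta/3$. At the end of step 2, $y_0$ is a known affine function of
$v$. Step 3 then takes time $\mathrm{poly}(L,k,\log(1/\tau),\log(1/\delta))$.
Since $1/\tau=h^{O(k)}/\beta^2$, the time bound follows.\epf

The global minima of the programs in \cite{yb} are the pairs formed by an
equilibrium and its product distribution. For fixed $m$ and $\sigma$, Theorems
4.2 and 5.1 therefore say that the program for $\Gamma_v$ has polynomially many
global minima on average, and that one of them can be located in smoothed
polynomial time.

If an approximate equilibrium is enough, the algorithm can supply the noise
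itself.

\stm{Corollary 5.1} There is a randomized algorithm that, for every game $\Gamma$
and every $\varepsilon$ with $2/M\le\varepsilon\le1$, finds an
$\varepsilon$-equilibrium of $\Gamma$ in expected time
\[
\big(2+\log_m(1/\varepsilon)\big)^{O(nm)}\,\mathrm{poly}(L).
\]
\pf Let $h=\max\{2,\lceil\log_m(2/\varepsilon)\rceil\}$, so that $h\le n$. Take
$\sigma=m^{-h}\le\varepsilon/2$, $\beta=1/2$ and $\delta=\sigma/(2k)$. Generate
the digits of $v$ as they are needed, and run the algorithm for the time allowed
by Theorem 5.1. An equilibrium of $\Gamma_v$ is a $\sigma$-equilibrium of
$\Gamma$. Moving a profile by $\delta$ changes each expected utility by at most
$\sqrt k\,\delta$. So with probability at least $1/2$ the output is a
$2\sigma$-equilibrium. Test this exactly, and repeat until the test
succeeds.\epf

\section{Games on which the bounds are attained.}
In this section we prove that $h^{O(nm)}$ cannot be improved, apart from the
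constant in the exponent, for the number of equilibria or for the number of
pivots.

\stm{Theorem 6.1} There is an absolute constant $h_0$ such that the following
holds for $h_0\le h\le n$, $m\ge2$ and $\sigma=m^{-h}$. There are games $\Gamma'$
and $\Gamma''$, with $n$ players, $m$ actions each and rational utilities in
$[0,1]$, such that for every $v\in[0,\sigma]^{nm}$:
\begin{itemize}
\item[(1)] $\Gamma'_v$ has at least $h^{nm/200}$ Nash equilibria.
\item[(2)] For $\Gamma''$ and for $\tau$ zero or admissible, no continuous path
in $\mathcal P_\tau(v)$ from $t=3$ to $t=0$ can be divided into fewer than
$h^{nm/200}$ pieces on each of which all coordinates of $H(y)$ are monotone. In
particular, step 2 of the algorithm needs at least $h^{nm/200}$ pivots.
\end{itemize}

We shall force $\Omega(nm)$ numbers to satisfy $x_{j+1}\approx f(x_j)$, where $f$
oscillates $h^{\Omega(1)}$ times. Utilities are multilinear, so a polynomial of
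high degree in $x_j$ requires many independent copies of $x_j$. Separate copies
for every $j$ would use too many players. Instead we store averages along the
lines of a finite plane and recover $x_j$ from each line through it. This is the
device of disjoint recovery sets from coding theory \cite{fvy}. The imitation
gadget and the hide-and-seek gadget below are standard \cite{dgp,cdt}. Scaled
unbiased estimators also serve as utilities in recent work on anonymous games
\cite{cheng}.

\subsection{The construction : }
Choose a prime $q$ with $\sqrt h/6\le q\le\sqrt h/3$, and put
\[
r=\lfloor\sqrt q/30\rfloor,\qquad \mu=\lfloor m/2\rfloor,\qquad Z=(4qm)^q .
\]
For $h_0$ large we have $6q^2\le n$, $r\ge h^{1/5}$, $Z\ge1000$ and
$\sigma\le Z^{-16}$. The last inequality holds because
$16\log_mZ\le16q(3+\log_2q)\le h$.

Let $f:[0,1]\to[0,1]$ be the piecewise linear interpolant of the values $f(0)=0$,
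$f(\frac1{10})=\frac14$, $f(\frac9{10})=\frac34$, $f(1)=1$ and, for
$0\le l\le r$,
\[
f\Big(\frac25+\frac l{5r}\Big)=
\begin{cases}1/4,& l\text{ even},\\ 3/4,& l\text{ odd}.\end{cases}
\]
Define the multi-affine polynomial
\[
\Phi(\xi_1,\dots,\xi_q)=\sum_{S\subseteq\{1,\dots,q\}}f(|S|/q)
\prod_{l\in S}\xi_l\prod_{l\notin S}(1-\xi_l).
\]
Then $\bar f(x)=\Phi(x,\dots,x)$ is the Bernstein polynomial of $f$, with
$\bar f(0)=0$ and $\bar f(1)=1$. Since $f$ is $3r$-Lipschitz, we have
$|\bar f-f|\le3r/(2\sqrt q)\le1/20$ on $[0,1]$.

Form $\lfloor n/(6q^2)\rfloor$ teams of $3q^2$ players, called hosts, and give
each host a separate player as its monitor. A block consists of $3q^2$ agents: a
main agent for each point of the plane $\mathbb F_q^2$, and a mean agent and a
control agent for each of the $q^2$ nonvertical lines $\Lambda$. Each team
carries $\mu$ blocks, and each of its hosts represents the agent in one fixed
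position of every one of these blocks.

Number the main agents $1,\dots,N$, block after block, using the same order of
points in each block. Consecutive main agents then have different hosts, and
$N\ge nm/36$. Attach a variable $x_\alpha$ to each agent $\alpha$. We write these
variables as $x_j$, $x_\Lambda$ and $x'_\Lambda$ for main, mean and control
agents. For a line $\Lambda$ through $j$ in the block of $j$, put
\[
\xi_{j,\Lambda}=q\,x_\Lambda-\sum_{j'\in\Lambda\setminus\{j\}}x_{j'} .
\]
Give each agent $\alpha$ a polynomial $W_\alpha$ as follows:
\begin{align*}
&\text{control agent:}&W'_\Lambda&=\frac1q\sum_{j\in\Lambda}x_j-x_\Lambda,\\
&\text{mean agent:}&W_\Lambda&=x'_\Lambda-\tfrac12,\\
&\text{main agent }j<N:&W_j&=x_{j+1}-\Phi\big((\xi_{j,\Lambda})_{\Lambda\ni j}\big),\\
&\text{main agent }N:&W_N&=Z^{-6}\varphi .
\end{align*}
Here $\varphi=x_{N-1}-\frac12$ for $\Gamma'$ and $\varphi=1$ for $\Gamma''$. The
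$q$ nonvertical lines through $j$ meet only at $j$. Hence the variables in any
monomial of $W_\alpha$ belong to distinct hosts, none of which is the host of
$\alpha$. Each $W_\alpha$ has degree at most $q$, and the absolute values of its
coefficients sum to at most $(4q)^q$.

A host has actions $(\alpha,0)$ and $(\alpha,1)$ for each of its $\mu$ agents. We
make $(N,0)$ the first action of the host of agent $N$. A monitor has one action
naming each agent of its host. In a pure profile, let $X_\alpha=\mu$ if
$(\alpha,1)$ is played, and $X_\alpha=0$ otherwise. A host who plays $(\alpha,b)$
receives
\[
\tfrac14+\tfrac12\cdot\mathbf 1[\text{its monitor does not name }\alpha]
+b\,Z^{-9}W_\alpha(X).
\]
A monitor who names $\alpha$ receives $\frac34$ if its host plays $(\alpha,0)$ or
$(\alpha,1)$, and $\frac14$ otherwise. All remaining actions, and all remaining
players, have utility $0$. Since $|W_\alpha(X)|\le Z$, all utilities lie in
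$[0,1]$.

For a mixed profile $\pi$, let $p_\alpha=\pi(\alpha,0)+\pi(\alpha,1)$ and
$\hat x_\alpha=\mu\,\pi(\alpha,1)$. When $p_\alpha>0$, let
$x_\alpha=\pi(\alpha,1)/p_\alpha$. By independence, the expected utility of
$(\alpha,1)$ exceeds that of $(\alpha,0)$ by exactly $Z^{-9}W_\alpha(\hat x)$.
The next lemma shows that the game enforces the intended recursion.

\stm{Lemma 6.1} Let $\pi$ be $Z^{-13}$-well-supported in $\Gamma'$ or $\Gamma''$.
Then $p_\alpha>0$ and $|\hat x_\alpha-x_\alpha|\le Z^{-7}$ for all $\alpha$, and
\begin{equation}\label{chain}
|x_{j+1}-f(x_j)|\le\tfrac1{10}\qquad(1\le j<N).
\end{equation}
\pf Hosts and monitors do not use their actions of utility $0$. Fix a host. Let
$p$ be its distribution on agents and $p'$ the strategy of its monitor. The
incentives of the monitor and of the host give
\[
\max_\alpha p_\alpha-\langle p,p'\rangle\le2Z^{-13},\qquad
\langle p,p'\rangle-\min_\alpha p'_\alpha\le2Z^{-13}+2Z^{-8}.
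\]
Since $\min_\alpha p'_\alpha\le1/\mu$, we get
$\max_\alpha p_\alpha\le1/\mu+3Z^{-8}$. Hence
$|\mu p_\alpha-1|\le3\mu^2Z^{-8}\le Z^{-7}$. As
$\hat x_\alpha=\mu p_\alpha x_\alpha$, the first two claims follow.

When all variables lie in $[0,2]$, each $W_\alpha$ is $Z^2$-Lipschitz for the
maximum norm. So $|W_\alpha(\hat x)-W_\alpha(x)|\le Z^{-5}$. Since $\pi$ is
well-supported,
\begin{equation}\label{resp}
W_\alpha(x)>Z^{-3}\ \Rightarrow\ x_\alpha=1,\qquad
W_\alpha(x)<-Z^{-3}\ \Rightarrow\ x_\alpha=0 .
\end{equation}
If $W'_\Lambda(x)>Z^{-3}$, then \eqref{resp} gives $x'_\Lambda=1$ and then
$x_\Lambda=1$. This makes $W'_\Lambda(x)\le0$, a contradiction. The opposite sign
is symmetric, so $|W'_\Lambda(x)|\le Z^{-3}$. It follows that
$|\xi_{j,\Lambda}-x_j|=q|W'_\Lambda(x)|\le qZ^{-3}$.

The partial derivatives of $\Phi$ are at most $3^q$ in absolute value on
$[-1,2]^q$. Hence $W_j(x)$ is within $q^23^qZ^{-3}\le1/Z$ of
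$x_{j+1}-\bar f(x_j)$. If $x_{j+1}-\bar f(x_j)>1/20$, then \eqref{resp} gives
$x_j=1$, which is impossible because $\bar f(1)=1$. The opposite sign is excluded
by $\bar f(0)=0$. Thus $|x_{j+1}-\bar f(x_j)|\le1/20$, and \eqref{chain}
follows.\epf

\subsection{Proof of Theorem 6.1 : }
Put $t_0=Z^{-14}$. Suppose that $|t|\le t_0$, $G_\tau(y)=v+tg$ and $\pi=H(y)$. By
Lemmas 3.1 and 3.2(3), $\pi$ is $(t_0+3\sigma)$-well-supported in the unperturbed
game, so Lemma 6.1 applies. The entry of $U_\tau(\pi)+v+tg$ for $(N,1)$ exceeds
the entry for $(N,0)$ by
\begin{equation}\label{last}
Z^{-15}\varphi(\hat x)-t+\theta,\qquad\text{where }|\theta|\le3\sigma\le3Z^{-16}.
\end{equation}
Hence $x_N=0$ if $t=t_0$, and $x_N=1$ if $t=-t_0$. In $\Gamma''$ we also have
$x_N=1$ if $t=0$.

Consider a continuous path of such pairs $(\pi,t)$ along which $x_N$ goes from
$0$ to $1$. By \eqref{chain}, $x_{j+1}\le\frac1{10}$ implies
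$x_j\le\frac1{10}$, and $x_{j+1}\ge\frac9{10}$ implies $x_j\ge\frac9{10}$. So
$x_1$ goes from at most $\frac1{10}$ to at least $\frac9{10}$.

Call a closed parameter interval a \textbf{sweep} of $x_j$ if $x_j$ stays in
$[\frac25,\frac35]$ on it and takes the two values $\frac25$ and $\frac35$ at its
ends. There is a sweep of $x_1$. During a sweep, $x_j$ visits the points
$\frac25+\frac l{5r}$ in increasing or decreasing order. At these moments, by
\eqref{chain}, $x_{j+1}$ is alternately at most $0.35$ and at least $0.65$. So
every sweep of $x_j$ contains $r$ disjoint sweeps of $x_{j+1}$. By induction,
$x_j$ has at least $r^{j-1}$ disjoint sweeps. For $h_0$ large, $N-2\ge nm/40$,
and so $r^{N-2}\ge h^{nm/200}$.

For (2), consider the part of the given path after the last moment at which
$t=t_0$. On it $0\le t\le t_0$ and $x_N$ goes from $0$ to $1$, so $x_N$ has
$r^{N-1}$ disjoint sweeps. By Lemma 6.1, $\hat x_N$ equals $\frac12$ at some
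moment of each sweep and differs from $\frac12$ at its ends. Such moments from
two different sweeps cannot lie in one piece on which $\hat x_N$ is monotone.
This proves the first claim of (2). The second follows because $H(y)$ is affine
along the segment traversed in a pivot.

For (1), take $\tau=0$. Browder's theorem \cite{browder} states that, for a
continuous family of self-maps of a compact convex set indexed by a compact
interval, the set of pairs of a fixed point and its parameter has a connected
component that meets both ends of the interval. Apply it to the maps
$\pi\mapsto H(\pi+U(\pi)+v+tg)$ with $|t|\le t_0$. The component is
semialgebraic, so it contains an injective continuous path from $t=t_0$ to
$t=-t_0$. Along this path $x_N$ goes from $0$ to $1$, so $x_{N-1}$ has $r^{N-2}$
disjoint sweeps.

During each of these sweeps, \eqref{chain} gives $0<x_N<1$, so the quantity in
\eqref{last} is zero. At the two ends of the sweep, $\varphi(\hat x)$ has
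opposite signs and absolute value at least $0.09$. Hence $t$ has opposite signs
at the two ends, and vanishes in between. Each sweep therefore contains an
equilibrium of $\Gamma'_v$. These equilibria are distinct because the path is
injective.\epf

\section{Summary and directions for future work.}
We studied games whose actions carry independent uniform bonuses of size
$m^{-h}$. For $h_0\le h\le n$, the worst-case expected number of equilibria is
$h^{\Theta(nm)}$. So is the worst-case expected number of pivots of the
simplicial global Newton method, for a fixed failure probability. For a fixed
number of actions and a fixed noise level, the method approaches an exact
equilibrium in smoothed time polynomial in the size of the normal form and in the
number of digits required. It also gives a randomized approximation scheme with a
doubly logarithmic exponent for all games with a fixed number of actions.

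Several questions remain. We do not know whether all the equilibria of $\Gamma_v$
can be listed in time $h^{O(nm)}$, or whether Corollary 5.1 can be derandomized
with the same exponent. Theorem 6.1 does not exclude a different algorithm that
solves every two-action game to high precision in time polynomial in $M$. We have
not analysed the projected gradient scheme of \cite{yb}. Finally, it would be
useful to have a version of Theorem 4.1 for discounted stochastic games.

\end{document}
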